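\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\start}{\mathit{start}}
\newcommand{\ret}{\mathit{ret}}
\newcommand{\argone}{\mbox{\sl arg1}}
\newcommand{\ACK}{\mathsf{ACK}}

\begin{document}
\title{Termination Is Undecidable for Two-Clause Variants\\
of McCarthy's 91 Program with One Change of Sign}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how hard termination is for a small class of logic
programs modelled on McCarthy's 91 function, the main arithmetic example in the
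termination framework of Dershowitz, Lindenstrauss, Sagiv and Serebrenik.
A program in the class has two clauses and computes with unbounded integers.
The first clause is the base clause of the 91 program. The second passes one
integer through a chain of recursive calls, adding a constant before each call,
and subtracts the final result from a constant. Termination for all integer
inputs is proved undecidable ($\Pi^0_1$-complete), even when the number of
calls is a fixed, large number and the constants depend on a single parameter.
For one input, with the program as part of the instance, termination is
decidable and Ackermann-complete. A finite abstraction by residues and one
linear termination function are adequate for every terminating program of the
class, so the step that cannot be automated is checking that this function
decreases. Finally undecidability is proved without the change of sign, for
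programs with two doubly recursive clauses and finitely many facts.
\end{abstract}

\section{Introduction}
Since termination is undecidable, every automatic method for proving it fails on
some terminating programs. This general fact does not say how close those
programs are to the ones the method was designed for. We study that distance for
the framework of Dershowitz, Lindenstrauss, Sagiv and Serebrenik \cite{DLSS}.
Their algorithm for logic programs with arithmetic divides the integers into
finitely many cases, forms query-mapping pairs, and guesses a linear termination
function for each circular pair. For McCarthy's 91 program it needs only three
intervals and functions such as $100-\argone$. If it fails it may be run again
with a finer abstraction. One may therefore hope that enough refinement would
handle all programs that resemble the 91 program.

Earlier results encourage this hope. Knuth \cite{Knuth}, extending a theorem of
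Manna and Pnueli, proved that the recursion
\[ f(x)=\mbox{\bf if } x>a \mbox{ \bf then } x-b \mbox{ \bf else } f^{c}(x+d)
   \qquad (b,d>0) \]
is total exactly when $(c-1)b<d$, however large the depth of nesting $c$ may be.
Termination of the iteration of a piecewise affine function is decidable for one
integer variable, and becomes undecidable only with two (cf.\ \cite{BenAmram}).

We show that the hope is unfounded. We keep the base clause of the 91 program
and both its guards. In the recursive clause we allow a longer chain of calls,
with a constant added before each, and we subtract the last result from a
constant. For these two-clause programs termination for all integer inputs is
undecidable. Hence no sound and effective extension of the algorithm of
\cite{DLSS} proves all the terminating ones, whatever abstractions and
termination functions it uses.

The undecidability results for small recursive programs that we know of rely on
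richer data or richer operations. One binary Horn clause suffices if its
arguments are terms \cite{DLR}, and one linear constraint loop suffices if it has
several integer variables \cite{Loops}. The closest result is that of Celaya and
Ruskey \cite{CR}. They give a nested recurrence for which it is undecidable,
given a table of initial values, whether every later value can be computed from
earlier ones. Their recurrence adds results of different calls, multiplies them
by constants and subtracts them from the argument. Our two-clause programs have
no table and no multiplication, and never combine two variables. Once a call has
been made, the caller does not use its own argument again.

We begin with what can be done. An abstraction by residues, together with the
function $100-\argone$, gives a necessary and sufficient condition for
termination, and yields a decision procedure for a single query. Then we prove
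the main lemma, which says that a chain of calls can generate its own table of
initial values. The table is used to simulate a kind of machine in which one
computation may sample another. Two lower bounds follow: termination for all
inputs is $\Pi^0_1$-complete, already for a fixed number of calls, and
termination of a given program for a given input is Ackermann-complete. Finally
we show that the change of sign can be traded for a second recursive clause and
a finite set of facts, and that two calls per clause are then enough.

\section{Preliminaries}
As in \cite{DLSS}, a query {\em terminates} if its LD-tree is finite. A program
terminates for the pattern $p(i,f)$ if every query with an integer first argument
and a free second argument terminates. Integers are unbounded. The 91 program is
\begin{verbatim}
p(X,Y) :- X > 100,  Y is X-10.
p(X,Y) :- X =< 100, X0 is X+11, p(X0,Y0), p(Y0,Y).
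\end{verbatim}

\begin{definition}[Reflected 91 Program]
A {\em reflected 91 program} is a program of the form shown in
Figure~\ref{prog}, where $m\geq 1$ and $b,b_0,\ldots,b_m$ are integer constants.
\end{definition}

\begin{figure}[htb]
\begin{verbatim}
p(X,Y) :- X > 100,  Y is X-10.
p(X,Y) :- X =< 100, X0 is X+b0,       p(X0,Y0),
                    X1 is Y0+b1,      p(X1,Y1),
                    ...
                    Xm is Y(m-1)+bm,  p(Xm,Ym),
                    Y is b-Ym.
\end{verbatim}
\caption{A reflected 91 program}\label{prog}
\end{figure}

It is convenient to write every first argument as $100-x$ and every answer as
$90-f(x)$. Put $d=b_0$, $a_t=10-b_t$ for $1\leq t\leq m$, and $c=180-b$. The
program then becomes the recursion
\[
f(x)=\begin{cases} x & \mbox{if } x<0,\\ P(f(x-d)) & \mbox{if } x\geq 0,\end{cases}
\qquad\quad
P(y)=c-f(a_m+f(a_{m-1}+\cdots f(a_1+y)\cdots)),
\]
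evaluated from the inside out. The guards exclude each other, so the query
$p(100-x,Y)$ terminates exactly when the evaluation of $f(x)$ does. In that case
we say that $f(x)$ is {\em defined}. Termination for $p(i,f)$ means that $f$ is
total. If $d\leq 0$ then $f(x)$ is undefined for every $x\geq 0$, so from now on
$d\geq 1$.

We regard $w=a_1\ldots a_m$ as a word whose letters are integers. The evaluation
of $P(y)$ starts with the {\em current value} $y$ and reads $w$ from left to
right. The letter $a$ replaces the current value $z$ by $f(z+a)$, and at the end
the current value is subtracted from $c$. We write $s_t=a_1+\cdots+a_t$.

Let $\simeq$ mean that both sides are undefined or both are defined and equal.
Unfolding the first call gives
\begin{equation}\label{orbit}
f(r)\simeq P(r-d),\qquad f(r+jd)\simeq P^{j}(f(r))\qquad (0\leq r<d,\; j\geq 0).
\end{equation}
The evaluation of $f(r+jd)$ contains the evaluations of these $j$ applications of
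$P$. Call the orbit of $y$ {\em complete} if $P^j(y)$ is defined for all $j$.
Then $f$ is total if and only if $f(0),\ldots,f(d-1)$ are defined and have
complete orbits.

Our lower bounds use two-counter machines. An instruction of such a machine
either increments a counter, or tests a counter for zero and decrements it if it
is not zero. We need two facts (cf.\ \cite{Minsky}). First, there is a
two-counter machine for which the set of $j$ such that it halts from the counter
values $(j,0)$ is $\Sigma^0_1$-complete. Second, a Turing machine with a given
input can be translated, in elementary time, into a two-counter machine that
starts from $(0,0)$ and simulates it with elementary overhead.

Ackermann's function is given by $A_0(n)=n+1$ and $A_{k+1}(n)=A_k^{n+1}(1)$. The
class $\ACK$ consists of the problems decidable in time $A_{k}(k)$, where $k$ is a
primitive recursive function of the size of the input. {\em Ackermann-complete}
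means complete for $\ACK$ under primitive recursive many-one reductions (cf.\
\cite{Schmitz}).

\section{A complete termination condition}
A call is an {\em offspring} of another call if it is made while the other is
pending. In the terminology of \cite{DLSS} the path between them in the LD-tree
is a {\em call branch}.

\begin{definition}[Repeating Pair]
A {\em repeating pair} consists of a call $f(x)$ and an offspring $f(x')$ of it
such that $0\leq x\leq x'$ and $x\equiv x' \pmod d$.
\end{definition}

\begin{lemma}\label{repeat}
$f(x_0)$ is undefined if and only if its evaluation contains a repeating pair.
\end{lemma}
\begin{proof}
In a repeating pair, the first calls starting from $f(x')$ have the arguments
$x',x'-d,\ldots,x$. So $f(x)$ has the offspring $f(x)$ and never returns.
Conversely, a call that never returns makes a call that never returns. This gives
an infinite chain of offspring with non-negative arguments. Infinitely many of
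the arguments have the same residue, and they cannot decrease forever.
\end{proof}

Take as finite abstraction of the integers the interval $(100,\infty)$ and the
residue classes modulo $b_0$ of the remaining integers. The lemma then reads as
follows.

\begin{theorem}\label{criterion}
A reflected 91 program with $b_0\geq 1$ terminates for $p(i,f)$ if and only if,
for all queries of this pattern, $100-\argone$ decreases along every call branch
whose ends have first arguments that are at most $100$ and congruent modulo $b_0$.
\end{theorem}

So in this class neither the abstraction nor the termination function has to be
guessed. For a single query we can also run the program until it ends or produces
a repeating pair, which is a complete loop check in the sense of \cite{BAK}. We
bound the length of the run by the usual method for controlled bad sequences
(cf.\ \cite{FFSS}).

\begin{lemma}\label{upper}
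The problem of deciding, given a reflected 91 program and an integer $x_0$,
whether $f(x_0)$ is defined belongs to $\ACK$.
\end{lemma}
\begin{proof}
Evaluate $f(x_0)$, stopping at the first repeating pair. Let
$C=\max(m+1,d,|c|,|a_1|,\ldots,|a_m|)$, so $C\geq 2$. Keep a clock that starts at
$t_0=\max(|x_0|,C)$ and advances by $C$ after each beginning and each end of a
call. The clock bounds the absolute values of all arguments and results so far.
Let $H_0(t)=t+2C$, and let $H_{i+1}(t)$ be the result of applying $H_i$ to $t$
exactly $C^{t+3}$ times. These functions are increasing and $H_i\geq H_0$.

Suppose that a call with non-negative argument begins at time $t$, and that at
most $i$ residues are missing among the pending calls, this one included. We show
by induction on $i$ that by time $H_{i+1}(t)$ the call has ended or the run has
been stopped. Call it {\em old}, and call old also every call that is made
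directly by an old call and has a non-negative argument whose residue was not
missing. Until the run is stopped, old calls have arguments in $[0,t]$, and the
arguments along a chain of them are distinct. So there are at most $C^{t+1}$ old
calls, and they directly make at most $C^{t+2}$ other calls. Each of the latter
has a negative argument or, if $i>0$, supplies a missing residue. By the induction
hypothesis it takes the clock from $s$ to at most $H_i(s)$. The claim follows,
since $2C^{t+1}+C^{t+2}\leq C^{t+3}$.

The run is therefore over by time $H_d(t_0)$. It remains to note that
$H_i(t)\leq A_{2i+4}(t)$ for $t\geq C$. This is clear for $i=0$. If it holds for
$i$, and $k=2i+4$, then
\[ H_{i+1}(t)\leq A_{k+1}(t^{t+3}+t)\leq A_{k+1}(A_{k+2}(t-1))=A_{k+2}(t).
   \qedhere \]
\end{proof}

\section{The table lemma}
By (\ref{orbit}), the behavior of $f$ is governed by the values
$f(0),\ldots,f(d-1)$. We would like to choose them freely, but they have to be
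computed by the recursive clause itself, from the consecutive numbers
$-d,\ldots,-1$. The idea is to arrange first that $f(0)$ is slightly positive and
$f(1)$ is very negative. These two values then move the other numbers, one at a
time, to where we want them.

\begin{example}
Take $d=2$, $c=-5$, and the word shown in the first row of Figure~\ref{markers}.
Each of the other rows lists the current values in one evaluation of $P$. The
evaluation of $P(-2)$ makes only calls with negative arguments and gives $f(0)=1$.
The evaluation of $P(-1)$ uses $f(0)$, which holds the current value at $1$ while
the letters $-1$ are read, and gives $f(1)=-6$. The last two evaluations use both
values.
\end{example}

\begin{figure}[htb]
\[
\begin{array}{r|rrrrrrc|r}
y & -2 & 1 & 0 & 1 & 0 & 1 & (-1)^5 & P(y)\\ \hline
-2 & -4 & -3 & -3 & -2 & -2 & -1 & -6  & 1\\
-1 & -3 & -2 & -2 & -1 & -1 &  1 &  1  & -6\\
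 0 & -2 & -1 & -1 &  1 & -6 & -5 & -10 & 5\\
 1 & -1 &  1 & -6 & -5 & -5 & -4 & -9  & 4
\end{array}
\]
\caption{Generating a table ($a^n$ stands for $n$ copies of the letter $a$)}
\label{markers}
\end{figure}

\begin{definition}[Admissible Table]
A function $T$ from $\{2,\ldots,d+1\}$ to the positive integers is
{\em admissible} if each of its values $v$ is taken at some $r$ with
$r+v\leq 3d+1$.
\end{definition}

\begin{lemma}[Table Lemma]\label{table}
Let $d\geq 2$ and $c=1-3d$. Let $T$ be admissible, and let $u$ be a non-empty word
in which every non-empty prefix has sum at most $-2$. From $d$, $T$ and the sum
$s$ of $u$ one can construct a word $u'$ over $\{-1,0,1\}$ such that for $w=uu'$:
\begin{enumerate}
\item $s_t<d$ for all $t$, and $s_m=-2d$;
\item $f(0)=1$, $f(1)=-3d$, and $P(r-d)=T(r)$ for $2\leq r\leq d+1$.
\end{enumerate}
In particular $f(r)=T(r)$ for $2\leq r<d$, and $P(1)=T(d+1)$.
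\end{lemma}
\begin{proof}
For $2\leq r\leq d+1$ let $r^*$ be the least number with $T(r^*)=T(r)$. Put
\[ h_r=\begin{cases} r^* & \mbox{if } r^*<r,\\ 1-T(r) & \mbox{if } r^*=r,\end{cases}
   \qquad \lambda_r=3d-r+h_r. \]
Then $h_r<r$, and $\lambda_r\geq 0$ because $T$ is admissible. Define
\[ B_r=1\;(-1)^{\lambda_r}\;0\;1^{\lambda_r},\qquad
   u'=1^{-2-s}\;B_{d+1}B_d\cdots B_2\;\,1\;(-1)^{3d-1}. \]
We call $1\,(-1)^{3d-1}$ the {\em tail}. Consider the number $s_t-d$ as $w$ is
read. Up to the beginning of $B_{d+1}$ it is at most $-d-2$ after every letter.
Each block has sum $1$, so the number equals $-r-1$ just before $B_r$ and is at
most $-r$ within $B_r$. In the tail it goes from $-2$ to $-1$ and then down to
$-3d$. This proves the first assertion.

For $0\leq j\leq d+1$ let {\em marker} $j$ be the current value in the evaluation
of $P(j-d)$. Its {\em height} after $t$ letters is its value minus $(s_t-d)$. The
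initial height is $j$, and a call with a negative argument does not change it. So
no height changes before $B_{d+1}$, a height smaller than $r$ is not changed by
$B_r$, and a height of at most $0$ is not changed by the tail.

Marker $0$ therefore makes only calls with negative arguments and ends at $-3d$.
Hence $f(0)=c+3d=1$. Marker $1$ reaches the tail with the value $-1$. From then on
each of its calls is $f(0)$, so it ends at $1$. Hence $f(1)=c-1=-3d$.

Now that these two values are known, consider a marker that enters $B_r$ with
height $r$, that is, with value $-1$. Its first $1+\lambda_r$ calls in the block
are $f(0)=1$. The next is $f(1)=-3d$, and at this point $s_t-d=-r-\lambda_r$. So
the height becomes $-3d+r+\lambda_r=h_r$, and it stays so for the rest of the
block.

By downward induction on $r$, the heights just before $B_r$ are as follows. A
marker $j\leq r$ has height $j$. A marker $j>r$ has height $j^*$ if $j^*\leq r$,
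and height $1-T(j)$ otherwise. After $B_2$ every marker $j\geq 2$ has height
$1-T(j)\leq 0$. It ends at $-3d+1-T(j)=c-T(j)$, so $P(j-d)=T(j)$.
\end{proof}

The first assertion has a consequence that will be used repeatedly. Suppose that
after $t\geq 0$ letters the current value in the evaluation of $P(y)$ is some
$z\leq s_t-d$. Then all the remaining calls have negative arguments, and
\begin{equation}\label{leave}
P(y)=c-z+2d+s_t.
\end{equation}
Note that the result records, through $s_t$, the place in the word at which the
value became very negative.

\section{Iteration machines}
Equation (\ref{orbit}) shows that a call of $f$ samples an orbit of $P$ at a time
given by its argument. The following machines have this as their basic operation.

\begin{definition}[Iteration Machine]
An {\em iteration machine} has states $1,\ldots,N$ and an integer
{\em threshold} $K\geq 1$. Each state is either {\em counting} or {\em calling},
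and the states $1$ and $2$ are counting. A {\em configuration} is a pair $(q,n)$
of a state and a non-negative integer. An {\em exit} to the state $q$ is a pair
$\eta=(q,k)$ with $k\in\{0,1\}$. We put
\[ \eta[n]=\begin{cases}(2,n+k) & \mbox{if } q=1 \mbox{ and } n+k\geq K,\\
                        (q,n+k) & \mbox{otherwise.}\end{cases} \]
Each counting state $q$ has an exit $\nxt(q)$ to a counting state, each calling
state $q$ has a state $\start(q)$, and every state $q$ has an exit $\ret(q)$ to a
calling state. The {\em step function} is the partial function computed by the
recursion
\[ \Phi(q,n)=\begin{cases}
 \nxt(q)[n] & \mbox{if $q$ is counting,}\\
 \ret(q')[n'], \mbox{ where } (q',n')=\Phi^{2n+1}(\start(q),0),
            & \mbox{if $q$ is calling.}\end{cases} \]
\end{definition}

The threshold will serve only to supply an input. Arithmetic is done as follows.

\begin{lemma}\label{arith}
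Let $q$ be a calling state, let $u,v$ be integers with $v\geq 1$ and
$0\leq u\leq 2v$, and let $\eta_0,\ldots,\eta_{v-1}$ be exits to calling states.
By adding new counting states and taking one of them as $\start(q)$, we can obtain
$\Phi(q,n)=\eta_{\,n\bmod v}[\lfloor un/v\rfloor]$ for all $n$.
\end{lemma}
\begin{proof}
Add the states $\sigma,\sigma_0,\ldots,\sigma_{2v-1}$. Put $\start(q)=\sigma$,
$\nxt(\sigma)=(\sigma_0,0)$ and
\[ \nxt(\sigma_t)=\Bigl(\sigma_{(t+1)\bmod 2v},\;
   \Bigl\lfloor \frac{u(t+1)}{2v}\Bigr\rfloor-\Bigl\lfloor \frac{ut}{2v}\Bigr\rfloor\Bigr). \]
The increments are $0$ or $1$ because $u\leq 2v$. Then
$\Phi^{2n+1}(\sigma,0)=(\sigma_{2(n\bmod v)},\lfloor un/v\rfloor)$, and it suffices
to put $\ret(\sigma_{2t})=\eta_t$.
\end{proof}

Here and below, values of $\ret$ that are not specified are arbitrary.

\subsection{The Program of a Machine}
Given a machine, put
\[ \ell=5N+5,\qquad d=4\ell,\qquad c=1-3d,\qquad y_q=\ell+5q,\qquad
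   r_q=\begin{cases}3\ell+5q & \mbox{if $q$ is counting,}\\
                    2\ell+5q+1 & \mbox{if $q$ is calling.}\end{cases} \]
The {\em code} of a configuration and the {\em value} of an exit $\eta=(q,k)$ are
\[ \code{q,n}=r_q+\ell+(2n+1)d,\qquad |\eta|=y_q+2dk. \]
The word $u$ has the four letters
\[ a_1=-\ell,\qquad a_2=1-\ell,\qquad a_3=2-2dK,\qquad a_4=2dK-2. \]
Its prefix sums are $-\ell$, $1-2\ell$, $3-2\ell-2dK$ and $1-2\ell$, all at most
$-2$. Direct substitution shows that
\begin{equation}\label{codes}
\code{q,n}=y_q+2d(n+1)+\begin{cases}s_1 & \mbox{if $q$ is counting,}\\
                                    s_2 & \mbox{if $q$ is calling.}\end{cases}
\end{equation}
The table $T$ is given in Figure~\ref{thetable}, where $q$ ranges over all states.

\begin{figure}[htb]
\[
\begin{array}{l|l}
r & T(r)\\ \hline
5q,\;\; 5q+1,\;\; y_q-2,\;\; y_q-1,\;\; y_q,\;\; y_q+1 & y_q\\
y_q+2 & y_q \mbox{ if } q\neq 1,\quad y_2 \mbox{ if } q=1\\
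5q+2 & y_q+2d\\
5q+3 & \code{q,0}\\
r_q \quad (q \mbox{ counting}) & |\nxt(q)|\\
r_q \quad (q \mbox{ calling}) & \code{\start(q),0}\\
r_q+1 & |\ret(q)|\\
\mbox{all other } r\in\{2,\ldots,d+1\} & y_2
\end{array}
\]
\caption{The table of a machine}\label{thetable}
\end{figure}

The arguments listed above the last row are distinct and lie in $[5,d-1]$. Indeed,
those of one state occupy at most five consecutive places in each of the intervals
$(0,\ell)$, $(\ell,2\ell)$, $(2\ell,3\ell)$, $(3\ell,4\ell)$, and these places move
by $5$ from one state to the next. Every value of $T$ is smaller than $2d+2\ell$
and is taken at an argument $5q$, $5q+2$ or $5q+3$, which is smaller than $\ell$.
So $T$ is admissible.

The {\em program of the machine} is the reflected 91 program that the table lemma
gives for $d$, $T$ and $u$. Neither $T$ nor the sum of $u$ depends on $K$. So $K$
occurs in the program only in $a_3$ and $a_4$.

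\subsection{Correctness of the Program}
The long word $u'$ was needed to generate the table, but it is read in every later
evaluation of $P$ as well, and it must do no harm there. There are two ways to pass
it safely. A value $y_q+2di$ is restored by each call, and a very negative value is
covered by (\ref{leave}). The orbit of $y_q$ alternates between the two.

\begin{lemma}\label{rails}
The orbits of $y_q$ and $y_q+2d$ are complete for every state $q$. If $\eta$ is an
exit and $\eta[n]=(q',n')$, then
\begin{equation}\label{sample}
P^{2n+1}(|\eta|)=c-y_{q'}-2dn'.
\end{equation}
\end{lemma}
\begin{proof}
Write $z_i=y_q+2di$. Suppose that $q\neq 1$ or $i<K$, and that $P^{2j}(y_q)=z_j$
for all $j\leq i$. We show that $P(z_i)=c-z_i$ and $P(c-z_i)=z_{i+1}$. By
(\ref{orbit}) and the first row of the table,
\begin{equation}\label{hold}
f(z_i+a)=P^{2i}(y_q)=z_i\qquad\mbox{for } a\in\{-\ell,\,1-\ell,\,-2,\,-1,\,0,\,1\}.
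\end{equation}
So in the evaluation of $P(z_i)$ the first two calls return $z_i$. The third call
has the argument $y_q+2+2d(i-K)$. If $i<K$ this is negative and is returned
unchanged, and the fourth call has the argument $z_i$. If $i\geq K$ then $q\neq 1$,
the third call returns $P^{2(i-K)}(y_q)=z_i-2dK$, and the fourth has the argument
$z_i-2$. In both cases, by (\ref{hold}), the fourth call and all later ones return
$z_i$. Hence $P(z_i)=c-z_i$, and (\ref{leave}) with $t=0$ gives
$P(c-z_i)=z_{i+1}$.

By induction,
\[ P^{2i}(y_q)=y_q+2di,\qquad P^{2i+1}(y_q)=c-y_q-2di \]
for all $i$ if $q\neq 1$. For $q=1$ the first equation holds for $i\leq K$ and the
second for $i<K$. Now evaluate $P(y_1+2dK)$. The first two calls return $y_1+2dK$,
as before. The third is $f(y_1+2)=y_2$. By (\ref{hold}) for the state $2$, all the
remaining calls return $y_2+2dK$. Thus $P^{2K+1}(y_1)=P^{2K+1}(y_2)$, and from there
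on the two orbits coincide. Finally, for $\eta=(q,k)$ we have $k\leq K$, so
$|\eta|=P^{2k}(y_q)$. Both assertions follow.
\end{proof}

\begin{lemma}\label{step}
$P(\code{q,n})\simeq\code{\Phi(q,n)}$ for every configuration $(q,n)$.
\end{lemma}
\begin{proof}
The first call in the evaluation of $P(\code{q,n})$ has the argument
$r_q+(2n+1)d$, so by (\ref{orbit}) it evaluates $P^{2n+1}(T(r_q))$. Note that the
values in (\ref{sample}) are at most $-3d$, so (\ref{leave}) applies to them for
$t=1$ and for $t=2$.

Let $q$ be counting, and let $(q',n')=\nxt(q)[n]$. By (\ref{sample}) the first call
returns $c-y_{q'}-2dn'$. By (\ref{leave}) the result is $y_{q'}+2d(n'+1)+s_1$. Since
$q'$ is counting, this is $\code{q',n'}$ by (\ref{codes}).

Let $q$ be calling. The first call evaluates $P^{2n+1}(\code{\start(q),0})$. Suppose
it returns a code $\code{q',n'}$, and let $(q'',n'')=\ret(q')[n']$. The second call
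has the argument $r_{q'}+1+(2n'+1)d$, so it returns $c-y_{q''}-2dn''$. The result is
$y_{q''}+2d(n''+1)+s_2$. Since $q''$ is calling, this is $\code{q'',n''}$.

It remains to justify the supposition. If $\Phi(q,n)$ is defined, use induction on
the length of its evaluation. The $2n+1$ steps from $(\start(q),0)$ have shorter
evaluations, so $P$ reproduces them on codes. Conversely, if $P(\code{q,n})$ is
defined, use induction on the number of calls in its evaluation. Each of the $2n+1$
applications of $P$ inside the first call makes fewer calls. Taking them in order,
each is applied to a code, so the corresponding step of $\Phi$ is defined and the
result is again a code. In both cases $\Phi^{2n+1}(\start(q),0)$ is defined and the
first call returns its code.
\end{proof}

The behavior of the program on all integers, whether they are codes or not, can now
be read off from the machine.

\begin{theorem}\label{translation}
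Let $f$ be the function of the program of an iteration machine. Then $f$ is total
if and only if $\Phi$ is total. Moreover $f(5q+3+jd)$ is defined if and only if
$\Phi^j(q,0)$ is defined.
\end{theorem}
\begin{proof}
The second assertion follows from (\ref{orbit}) and Lemma~\ref{step}. If $f$ is
total then so is $P$, and hence so is $\Phi$. Suppose that $\Phi$ is total. Then
every code has a complete orbit. Together with Lemma~\ref{rails} this shows that
$f(2),\ldots,f(d-1)$ have complete orbits. The orbit of $f(0)=1$ continues with
$T(d+1)=y_2$. The orbit of $f(1)=-3d$ continues, by (\ref{leave}), with $2d+1$. The
first call in $P(2d+1)$ has the argument $(3\ell+1)+d$, and $T(3\ell+1)=y_2$. So this
call returns $c-y_2$, and $P(2d+1)=\code{2,0}$ by (\ref{leave}) and (\ref{codes}).
These two orbits are complete as well, so $f$ is total.
\end{proof}

\section{Two applications of iteration machines}
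In both applications a halting computation is turned into a non-terminating query.
When the simulated machine halts, it asks for a step of its own run that lies in the
future.

Let $V$ be a two-counter machine. We construct an iteration machine $M_V$ with a
calling state for each instruction of $V$, a calling state $h$ for halting, and a
calling state $q_0$. Let $q_1$ be the state of the initial instruction. Put
\begin{gather*}
\nxt(1)=(1,1),\qquad \nxt(2)=(2,0),\qquad \ret(1)=(q_0,0),\qquad \ret(2)=(q_1,0),\\
\start(q_0)=1,\qquad \start(h)=q_0.
\end{gather*}
Then $\Phi^t(1,0)$ is $(1,t)$ for $t<K$ and $(2,K)$ for $t\geq K$. So $\Phi(q_0,n)$
is $(q_0,2n+1)$ if $2n+1<K$, and $(q_1,K)$ otherwise. For $K=2^j$ we get
$\Phi^{j+1}(q_0,0)=(q_1,2^j)$.

We represent counters by exponents of primes, as in \cite{Minsky,Conway}. The values
$(\alpha,\beta)$ after $s$ instructions are represented by $n=2^\alpha3^\beta5^s$.
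The instructions are carried out with Lemma~\ref{arith}, using additional calling
states. Multiplication by $2$ takes one step, and multiplication by $3$ takes two,
with the factors $2$ and $3/2$. A test takes one step, with $u=v=2$ or $u=v=3$, and
the decrement that may follow takes one more, with the factor $1/2$ or $1/3$. Every
instruction ends with three steps whose factors are $2$, $2$ and $5/4$. So an
instruction takes at most five steps, and it increases $n$.

\begin{lemma}\label{halt}
Give $M_V$ the threshold $K=2^j$. If $V$ does not halt from $(j,0)$, then $\Phi$ is
total. If it halts after $s$ instructions, then $\Phi^{j+5s+2}(q_0,0)$ is undefined.
\end{lemma}
\begin{proof}
For every calling state $q\neq h$ the state $\start(q)$ is counting. So $\Phi$ is
defined on all configurations whose state is not $h$. If $V$ does not halt, the
orbit of $(q_0,0)$ avoids $h$ and is therefore complete. Then $\Phi(h,n)$ is defined
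for all $n$ too.

If $V$ halts after $s$ instructions, then $\Phi^t(q_0,0)=(h,n)$ for some
$t\leq j+1+5s$. Here $n\geq 2^j\geq j+1$ and $n\geq 5^s\geq 5s$, so $t\leq 2n$. The
evaluation of $\Phi(h,n)$ performs $2n+1$ steps from $(q_0,0)$, and step number $t+1$
is $\Phi(h,n)$ itself. Hence $\Phi^{t+1}(q_0,0)$ is undefined, and so are all later
iterates.
\end{proof}

\subsection{Termination for the Query Pattern}
Fix a machine $V$ whose halting problem from the values $(j,0)$ is
$\Sigma^0_1$-complete. By Lemma~\ref{halt} and Theorem~\ref{translation}, the
program of $M_V$ with threshold $2^j$ terminates for $p(i,f)$ exactly when $V$ does
not halt from $(j,0)$. On the other hand, by Lemma~\ref{upper}, termination for
$p(i,f)$ says that a decidable property holds for all integers. Returning to the
constants $b_t=10-a_t$ of Figure~\ref{prog}, we obtain the main result.

\begin{theorem}\label{main}
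Termination of reflected 91 programs for the pattern $p(i,f)$ is
$\Pi^0_1$-complete. More precisely, there are a fixed $m$, fixed integers
$b,b_0,b_1,b_2$ and fixed $b_5,\ldots,b_m\in\{9,10,11\}$ with the following
property. If ${\cal P}_K$ is the program with
\[ b_3=8+2b_0K,\qquad b_4=12-2b_0K, \]
then the set of $K\geq 1$ for which ${\cal P}_K$ terminates for $p(i,f)$ is
$\Pi^0_1$-complete.
\end{theorem}

\begin{corollary}\label{limit}
Every recursively enumerable set of programs that terminate for $p(i,f)$ omits
infinitely many of the terminating programs ${\cal P}_K$.
\end{corollary}
\begin{proof}
Otherwise the $\Pi^0_1$-complete set of Theorem~\ref{main} would be the union of a
recursively enumerable set and a finite set.
\end{proof}

The corollary applies to the programs accepted by any sound version of the
query-mapping pairs algorithm, even one that goes on forever trying new unfoldings,
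abstractions and termination functions. Yet every omitted program satisfies the
condition of Theorem~\ref{criterion}, with the same finite abstraction for all $K$
and with the function $100-\argone$. What no effective method can supply in all
cases is enough information about the answers of the inner calls to verify that
condition.

\subsection{Termination of a Single Query}
Next we show that the decision procedure of Lemma~\ref{upper} cannot be replaced by
a primitive recursive one. Here the number of calls in the clause is not fixed.

\begin{theorem}\label{single}
Deciding, given a reflected 91 program and an integer $x$, whether the query $p(x,Y)$
terminates is Ackermann-complete.
\end{theorem}
\begin{proof}
Membership is Lemma~\ref{upper}. Take a problem in $\ACK$. From an instance of it we
can compute, primitive recursively, a two-counter machine $V$ and a number $k$ with
the following properties. Started from $(0,0)$, the machine halts exactly when the
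answer is negative, and if it halts after $s$ instructions then $5s+1\leq A_k(k)$.
The elementary overhead of the simulation is absorbed by increasing $k$.

Take $M_V$ with $K=1$. Add a counting state $g_0$ with $\nxt(g_0)=(g_0,1)$, and
calling states $g_1,\ldots,g_k$ with $\start(g_{i+1})=g_i$ and
$\ret(g_i)=(g_{i+1},1)$ for $i<k$. Then $\Phi(g_i,n)=(g_i,F_i(n))$, where
\[ F_0(n)=n+1,\qquad F_{i+1}(n)=F_i^{2n+1}(0)+1. \]
By induction on $i$, the function $F_i$ is increasing, $F_i(n)>n$ and $F_i(0)=i+1$.
For $n\geq 1$ we have $F_{i+1}(n)\geq F_i^{2n}(1)\geq F_i^{n+1}(1)$, and therefore
$F_i(n)\geq A_i(n)$. So the number $L=F_k^3(0)$ is at least $A_k(k)$.

Add two more calling states $z$ and $z'$. By Lemma~\ref{arith} with $u=0$ and $v=1$,
arrange that $\Phi(z,0)=(z',1)$. Put $\start(z')=g_k$ and $\ret(g_k)=(h,0)$. Then
$\Phi^2(z,0)=(h,L)$, so $\Phi^3(z,0)$ is defined exactly when $\Phi^{2L+1}(q_0,0)$ is.
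The new states do not affect the orbit of $(q_0,0)$. By Lemma~\ref{halt} and the
choice of $k$, this iterate is defined exactly when $V$ does not halt. By
Theorem~\ref{translation}, $f(5z+3+3d)$ is defined exactly when the answer is
positive.
\end{proof}

\section{Conclusion and Generalizations}
A longer chain of calls with added constants, and one change of sign, take the 91
program beyond the reach of any complete termination analysis. The construction pays
for having only two clauses in two ways:
\begin{enumerate}
\item The chain is long. The word of the table lemma has $O(d^2)$ letters, where $d$
is proportional to the size of a universal two-counter machine. We do not know the
least $m$ for which termination is undecidable, and we prove no lower bound for
$m=1$.
\item The last subgoal changes the sign of the result, which the 91 program does not
do.
\end{enumerate}
Both can be avoided if more clauses are allowed.

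\subsection{Using Two Calls per Clause and No Change of Sign}
The following recursion is a logic program with $48g$ facts and two recursive clauses.
Each of these has two recursive subgoals and only adds constants.

\begin{theorem}\label{twosided}
It is undecidable, given $g\geq 1$ and integer values $f(x)$ for $-24g\leq x<24g$,
whether the recursion
\[ f(x)=\begin{cases} f(f(x-24g))+2g & \mbox{if } x\geq 24g,\\
                      f(f(x+24g))-3g & \mbox{if } x<-24g \end{cases} \]
terminates for all integers $x$.
\end{theorem}
\begin{proof}
Write $(q,x)$ for $gx+q$, where $0\leq q<g$. Put $P_+(y)=f(y)+2g$ and
$P_-(y)=f(y)-3g$. As in (\ref{orbit}),
\[ f(q,x+24j)\simeq P_+^j(f(q,x))\quad (0\leq x<24),\qquad
   f(q,x-24j)\simeq P_-^j(f(q,x))\quad (-24\leq x<0). \]
For every $q$, and for $-24\leq x<24$, choose
\[ f(q,x)=\begin{cases}(q,x+22) & \mbox{if $x\geq 0$ is even,}\\
                       (q,x-21) & \mbox{if $x<0$ is a multiple of $3$,}\\
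                       (q,x+7)  & \mbox{if $x>0$ and $x\equiv 1 \pmod 4$.}\end{cases} \]
By induction on $|x|$ the first two formulas hold outside this range too. So $P_+$
adds $24$ to an even $x\geq 0$, and $P_-$ subtracts $24$ from a negative multiple of
$3$. Consequently the third formula also holds outside the range, and $P_-$ adds $4$
to a positive $x\equiv 1\pmod 4$.

Let $V$ be a two-counter machine that is started from $(0,0)$ and executes at least
three instructions. Represent its configuration after $s$ instructions by
$(p,4n+3)$, where $p$ is the number of the current instruction and
$n=2^\alpha3^\beta5^s$. Write $n=6j+\rho$ with $0\leq\rho<6$. The instruction
multiplies $n$ by $10$, $15$, $5/2$, $5/3$ or $5$. So it leads to an instruction $p'$
and a number $u+vj$, where $p'$ and the non-negative integers $u,v$ depend only on
$p$ and $\rho$. Take $g$ large enough to give each such pair $(p,\rho)$ its own $q$,
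and choose
\[ f(p,4\rho+3)=(q,-4),\qquad f(q,-4)=(q,-6-24v),\qquad f(q,-2)=(p',4u+1). \]
Then $P_+(q,-4-24i)=(q,-4-24(i+v))$ for all $i\geq 0$. It follows that
\begin{align*}
P_+(p,4n+3)&=P_+^j(q,-4)+2g=(q,-2-24vj),\\
P_+(q,-2-24vj)&=P_-^{vj}(p',4u+1)+2g=(p',4(u+vj)+3).
\end{align*}
So two applications of $P_+$ carry out one instruction. Let $y_0$ represent the
initial configuration. For the halting instruction $h$ choose $f(h,4\rho+3)=y_0$ for
all $\rho$. Give the remaining arguments the value $(0,0)$ if they are non-negative,
and $(0,-3)$ if they are negative.

All the chosen values at negative arguments have complete $P_-$-orbits. All those at
non-negative arguments, except possibly $y_0$, have complete $P_+$-orbits. If $V$
does not halt then so has $y_0$, and $f$ is total. If $V$ halts after $s\geq 3$
instructions, then $y=P_+^{2s}(y_0)$ is $(h,4n+3)$ with
$j=\lfloor n/6\rfloor\geq\lfloor 5^s/6\rfloor>2s$. The call $f(y)$ evaluates
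$P_+^j(y_0)$, which calls $f(y)$ again. So $f$ is total exactly when $V$ does not
halt.
\end{proof}

We leave open whether termination remains undecidable, with longer chains and no
change of sign, when the facts are replaced by one base clause that adds a constant.

\end{document}
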